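# Empirical Bayes Estimation with Redundant Features: Convexity and Invariance of Automatic Relevance Determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic relevance determination (ARD) removes a feature when the empirical Bayes estimate of its regularization parameter is infinite. This paper asks what ARD does with features that are relevant but redundant. We study the regularizers $\sum_g\lambda_g\|w_g\|_2^p$ for an arbitrary design matrix. For $1\le p<2$, which covers lasso and group lasso, we obtain a necessary and sufficient condition for pruning that requires neither whitening nor quasiconcavity. For lasso it shows that the retained features are exactly those lying, up to sign, in a convex cone. We then prove that repeating features never changes the maximal marginal likelihood if and only if $p\ge2$. The reason is that, for $p\ge 2$, every weighted sum of independent variables with density proportional to $e^{-|w|^p}$ is a scale mixture of that same law. This settles a question raised by Eskenazis, Nayar, and Tkocz.

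## I. Introduction

Lasso [1] and group lasso [2] are MAP estimators, so their regularization parameters can be chosen by maximizing the marginal likelihood. When every feature or group has its own parameter, some estimates diverge and the corresponding weights vanish. This is the ARD mechanism [3], [4]. For ridge, the marginal likelihood has a closed form, and its maximizers have been analyzed for general designs [5], [6].

Much less is known for non-conjugate regularizers. Yoshida and Watanabe [7] derived the estimator for whitened group lasso with groups of size one or three. For a single parameter and a general design, they gave the pruning condition $\|\Phi^{\mathsf T}y\|_2\le\|\Phi\|_F$ under a quasiconcavity assumption. Möderl, Leitinger, and Fleury [8] treated one scalar weight with a general symmetric prior, holding the other parameters fixed. They found one sufficient condition for pruning and another for retention, and showed that the two are complementary in the Gaussian case.

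The threshold in [7] is the same for ridge, lasso, and group lasso. However, the groups in that analysis are orthogonal and never compete to explain the response. What does ARD do with a feature that repeats another feature, or is a combination of others? The answer depends on the regularizer. Our contributions are as follows.

1. We give an exact pruning condition for $1\le p<2$, valid for every design and all group sizes. It implies that lasso with ARD retains a convex cone of features.
2. We prove that the maximal marginal likelihood is invariant under repetition of features exactly when $p\ge2$. For $p>2$, at most one copy of each feature is retained.
3. To obtain this invariance, we prove that the law with density proportional to $e^{-|w|^p}$ is *weakly stable* for every $p\ge2$.

A symmetric law is weakly stable if weighted sums of independent copies are scale mixtures of the law itself [9]. The classical examples include the symmetric stable laws and the uniform law, which give the endpoints $p=2$ and $p=\infty$. Eskenazis, Nayar, and Tkocz [10, Sec. 3] pointed out that the property for $2<p<\infty$ would extend their sharp Khintchine inequality to a range of moments that they left open. To our knowledge, it has not been proved before.

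## II. Problem Statement

This section fixes the model and the estimators to be analyzed.

### A. Regression Model with Groupwise Regularization

Let $y\in\mathbb R^n$ and $\Phi=(\Phi_1,\dots,\Phi_G)$, where the blocks $\Phi_g\in\mathbb R^{n\times m_g}$ are nonzero and otherwise arbitrary. For $1\le p<\infty$, consider
$$
y\mid w\sim\mathcal N(\Phi w,I),\qquad \pi(w\mid\lambda)\propto\exp\Big(-\sum_g\lambda_g\|w_g\|_2^p\Big).
$$
We allow $\lambda_g\in(0,\infty]$, where $\lambda_g=\infty$ means $w_g=0$. The choices $p=1$ and $p=2$ give group lasso and ridge. If all $m_g=1$, we speak of the *scalar model* and write $\phi_j$ for the columns of $\Phi$. This is bridge regularization, and it is lasso when $p=1$.

### B. Empirical Bayes Estimation and ARD

Let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$, and let the $W_g$ be independent with densities proportional to $e^{-\|w\|_2^p}$. The marginal likelihood is
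$$
Z(\lambda)=E\,\varphi_n\Big(y-\sum_g\lambda_g^{-1/p}\Phi_gW_g\Big).
$$
It is positive and continuous on $(0,\infty]^G$. Some coordinate of $\Phi_gW_g$ has a bounded density, and $\varphi_n(z)\le\varphi_1(z_i)$ for every $i$. Hence
$$
Z(\lambda)\le C\min_g\lambda_g^{1/p},\tag{1}
$$
so the maximizers of $Z$ form a nonempty compact set. The *empirical Bayes estimator* is a maximizer with the smallest $\sum_g1/\lambda_g$. Thus ties are resolved in favor of pruning.

More generally, we call $\hat\lambda$ a *coordinatewise estimator* if each $\hat\lambda_g$ is the largest maximizer of $Z$ when the other coordinates are fixed. The empirical Bayes estimator has this property. Group $g$ is *pruned* if $\hat\lambda_g=\infty$ and *retained* otherwise.

As a function of one $\lambda_g\in(0,\infty)$, $Z$ is a power of $\lambda_g$ times a Laplace transform. It is therefore analytic, and by (1) it is not constant. This gives a fact that we use twice:

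**(F)** As a function of one $\lambda_g$, $Z$ takes each value at most countably often.

## III. Main Theorems

Section III-A describes the retained set for lasso-type regularizers. Section III-B determines when repeated features affect the estimator.

### A. Retained Features for Lasso-Type Regularizers

Let $r=y-\Phi w$, and let $\hat E$ denote expectation under the posterior of $w$ at $\hat\lambda$. Put
$$
\delta_g:=\hat E\|\Phi_g^{\mathsf T}r\|_2^2-\|\Phi_g\|_F^2 .
$$

**Theorem 1.** *Let $\hat\lambda$ be a coordinatewise estimator.*

*(a) Every pruned group has $\delta_g\le0$. Every retained group has $\delta_g>0$ if $p<2$, $\delta_g=0$ if $p=2$, and $\delta_g<0$ if $p>2$. In particular, for $1\le p<2$,*
$$
\hat\lambda_g=\infty\iff \hat E\|\Phi_g^{\mathsf T}r\|_2^2\le\|\Phi_g\|_F^2.\tag{2}
$$

*(b) In the scalar model with $1\le p<2$, there is an open convex cone $K\subset\mathbb R^n$, possibly empty, with $0\notin K$, such that feature $j$ is retained if and only if $\phi_j\in K\cup(-K)$.*

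Condition (2) is the condition of [7] with the response replaced by the posterior residual. The statement for pruned groups is the expansion in [7, Prop. 5] and [8, Thm. 2], and the scalar ridge case is contained in [5]. The new part is the strict sign for retained groups, whose proof uses more than stationarity.

Note that $\delta_g$ is linear in $\Phi_g\Phi_g^{\mathsf T}$. Theorem 1 therefore has the following consequences for $1\le p<2$.

- Copies of a feature or group are all retained or all pruned.
- In the scalar model, orient the retained columns so that they lie in $K$. Every column that is a positive combination of them is then retained as well.
- Suppose that the columns of one group are the union of those of two disjoint groups, as in group lasso with latent overlap [11]. The union is retained if both parts are, and pruned if both parts are.

The theorem rests on the next identity. It expresses the curvature of $Z$ in $y$ through the loss in $Z$ caused by stronger regularization.

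**Proposition 1.** *Fix $\lambda$ and a group $g$ with $\lambda_g<\infty$. Let $F(t)$ be the marginal likelihood with $\lambda_g$ replaced by $t\lambda_g$, and suppose $F'(1)=0$. Put $\beta=2/p-1$, $\nu=m_g/p$, and*
$$
J(t)=t^{\beta-\nu}(1-1/t)^{\beta-1}\qquad(t>1).
$$
*If $p+m_g>2$, then $J'<0$ and*
$$
\operatorname{tr}(\Phi_g^{\mathsf T}\nabla_y^2Z\,\Phi_g)=\frac{p^2\lambda_g^{2/p}}{\Gamma(\beta)}\int_1^\infty\big(F(1)-F(t)\big)\,|J'(t)|\,dt,\tag{3}
$$
*where $1/\Gamma(0)=0$. If $p=m_g=1$, the left side equals $\lambda_g^2\,(F(1)-F(\infty))$.*

*Proof:* We move the Laplacian onto the prior and write the result as an integral over priors with larger parameters. The details are in Appendix A. ∎

The right side of (3) is a fractional derivative. Reading off its sign at a maximum is the idea behind maximum principles for fractional diffusion equations [12].

*Proof of Theorem 1:* Differentiation under the integral gives
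$$
\nabla_yZ=-Z\,\hat Er,\qquad \nabla_y^2Z=Z\,(\hat E[rr^{\mathsf T}]-I).\tag{4}
$$
The left side of (3) is therefore $Z\delta_g$.

Suppose that $g$ is pruned, and replace $w_g=0$ by $sW_g$. We have $EW_g=0$ and $EW_gW_g^{\mathsf T}=\sigma^2I$ with $\sigma^2>0$. By Taylor's theorem, the marginal likelihood becomes
$$
Z\cdot\big(1+\tfrac12\sigma^2s^2\delta_g\big)+O(s^3).\tag{5}
$$
Maximality forces $\delta_g\le0$.

Suppose that $g$ is retained. Then $F'(1)=0$ and $F(t)<F(1)$ for all $t\in(1,\infty]$. Since $\beta\in(-1,1]$, the factor $1/\Gamma(\beta)$ has the sign of $2-p$. Proposition 1 now gives (a). By (F), the rule for ties matters here only when $p=m_g=1$.

For (b), put $\bar r=\hat Er$ and $H=-\nabla_y^2\log Z$. The joint density of $y$ and the retained weights is log-concave. Marginals of log-concave densities are log-concave [13], so $H\succeq0$. By (4),
$$
\delta_j=(\phi_j^{\mathsf T}\bar r)^2-\phi_j^{\mathsf T}H\phi_j .
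$$
Hence (b) holds with
$$
K=\{\phi:\ \phi^{\mathsf T}\bar r>\|H^{1/2}\phi\|_2\}.\qquad∎
$$

### B. Invariance under Repetition of Features

**Theorem 2.** *Consider the scalar model. Let $W,W_1,W_2,\dots$ be independent with density proportional to $e^{-|w|^p}$.*

*(a) If $p\ge2$, then for all real $a_1,\dots,a_k$ there is a random variable $\Theta\ge0$, independent of $W$, such that*
$$
a_1W_1+\dots+a_kW_k\overset{d}{=}\Theta W.\tag{6}
$$

*(b) If $p\ge2$, appending copies of columns of $\Phi$ does not change $\max_\lambda Z$. If $p>2$, no maximizer of $Z$ retains two parallel columns.*

*(c) If $1\le p<2$, appending a copy of any feature retained by the empirical Bayes estimator strictly increases $\max_\lambda Z$. The conclusion of (a) is false for these $p$.*

For $p>2$, the maximizers of the enlarged model are thus those of the original model, with each retained feature represented by one of its copies. The posterior distribution of $\Phi w$ and the MAP fit are unchanged.

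The main step is a statement about the unit disk of $\ell_p$. Write $p'=p/(p-1)$, and interpret $z_+^{-1/p}$ as zero for $z\le0$.

**Proposition 2.** *Let $p>2$ and $0<b\le1$, and put $\bar x=\|(1,b)\|_{p'}$. Let $(V,T)$ have density proportional to $(1-|v|^p-|t|^p)_+^{-1/p}$. Then $V+bT$ has an even density that is continuous and nonincreasing on $(0,\bar x)$ and vanishes beyond $\bar x$.*

*Proof:* The density is an integral along a chord of the disk. We use one representation for chords far from the center and another for chords near it. Lemma 1 below supplies the inequality needed for each. The details are in Appendix B. ∎

For $0<c\le1$ and $0<x<\|(1,c)\|_{p'}$, describe the chord $v+ct=x$ by
$$
N(t)=\frac{|t|^p+|x-ct|^p}{p},\qquad \{N\le1/p\}=[-t_2,t_1].
$$
Its endpoints are $(v_1,t_1)$ and $(v_2,-t_2)$, where $v_1=x-ct_1$ and $v_2=x+ct_2$. Put
$$
A=t_1+t_2,\qquad P=N'(t_1)>0,\qquad Q=-N'(-t_2)>0,\qquad \tau=t_2/t_1 .
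$$
Let $\tau_0$ be the unique root in $(0,1)$ of $(p-1)z^{p-2}+(p-2)z^{p-1}=1$.

**Lemma 1.** *Let $p>2$.*

*(i) If $x\ge1$, then $\tau\le0$. For $0<x<1$, the function $\tau(x,c)$ is continuous and nonincreasing in each variable. It tends to $1$ as $x\to0$ and to $0$ as $x\to1$.*

*(ii) If $\tau\le\tau_0$, then*
$$
A\big(N''(t_1)Q^3+N''(-t_2)P^3\big)\le(p-1)PQ(P+Q)^2.\tag{7}
$$

*(iii) If $\tau\ge\tau_0$, then*
$$
|v_1t_1|^{p-2}Q^3\le|v_2t_2|^{p-2}P^3.\tag{8}
$$

*Proof:* In the variables $\tau$ and $v_1/v_2$, both claims reduce to elementary inequalities in one variable. The details are in Appendix C. ∎

*Proof of Theorem 2:* (a) The case $p=2$ is Gaussian stability, so let $p>2$. By symmetry and scaling, a sum of two nonzero terms reduces to $W_1+bW_2$ with $0<b\le1$.

We use a radial decomposition of the type studied in [14]. The identity
$$
\Gamma(1-1/p)\,e^{-|w_1|^p-|w_2|^p}=\int_0^\infty e^{-h}\,(h-|w_1|^p-|w_2|^p)_+^{-1/p}\,dh
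$$
shows that $(W_1,W_2)\overset d=R\,(V,T)$ for some $R>0$ independent of $(V,T)$. Substituting $t=\sigma(1-|v|^p)^{1/p}$ in the density of $(V,T)$ gives
$$
T=S\,(1-|V|^p)^{1/p},\tag{9}
$$
where $V$ is uniform on $[-1,1]$, and $S$ is independent of $V$ with density proportional to $(1-|\sigma|^p)_+^{-1/p}$.

Khintchine's theorem states that an even density which is nonincreasing on $(0,\infty)$ is the density of $\Theta V$ for some independent $\Theta>0$; see [10, Lemma 8]. By Proposition 2, it applies to $V+bT$. Taking $R,\Theta,V$ independent, we obtain
$$
W_1+bW_2\overset d=R\,(V+bT)\overset d=\Theta\,RV\overset d=\Theta W.
$$
The density of $V+bT$ at $x>0$ is $E[\mathbf 1\{\Theta>x\}/(2\Theta)]$. This determines the law of $\Theta$ measurably in $b$. Conditioning on $\Theta$ and adding one term at a time proves (6) for all $k$.

We record one more property of $\Theta$ for two terms. By Proposition 2, $\Theta\le\bar x$ and $\Theta$ has no atom in $(0,\bar x)$. Moreover, $E\Theta^2=1+b^2<\bar x^2$ because $p'<2$. Hence $\Theta$ is not concentrated on a countable set.

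(b) Let $\phi_i$ and $\phi_j$ be parallel. By (a), their joint contribution to $\Phi w$ has the prior law of $\Theta W\phi_i$. Therefore
$$
Z(\lambda)=E\,\zeta(\Theta),\tag{10}
$$
where $\zeta(\theta)$ is the marginal likelihood with $\lambda_i=\theta^{-p}$, $\lambda_j=\infty$, and the other parameters unchanged. The appended copies can thus be pruned one at a time without lowering $Z$. This proves the first claim.

Now let $p>2$, and suppose that a maximizer retains both $i$ and $j$. Then (10) forces $\zeta(\Theta)=\max Z$ almost surely. By (F), $\Theta$ is concentrated on a countable set, a contradiction.

(c) Append the copy with parameter $\infty$. This changes neither $Z$ nor the posterior, so the copy has $\delta>0$ by Theorem 1. By (5), giving it a small positive variance increases $Z$.

A retained feature exists for $n=1$, $\Phi=1$, $y=2$, since $\delta=3$ at $\lambda=\infty$. In this example, (6) would contradict the strict increase through (10). ∎

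## IV. Discussion

### A. The Grouping Effect

With a fixed common parameter, a strictly convex regularizer assigns equal weights to identical columns, whereas lasso may select only one of them [15, Lemma 2]. Estimating one parameter per feature reverses this picture. Lasso retains all copies together, along with every other column in their cone. The strictly convex regularizers with $p>2$ retain at most one copy.

The invariance does not come from the Gaussian noise. Equation (10) holds for any bounded likelihood that depends on $w$ through $\Phi w$. For example, repeated features do not change $\sup Z$ in logistic regression with $p\ge2$.

### B. A Sharp Khintchine Inequality

Write $\|X\|_s=(E|X|^s)^{1/s}$, with the geometric mean at $s=0$. Let $p>2$ and $\sum_ia_i^2=1$. It is proved in [10, Thm. 1] that
$$
\Big\|\sum_ia_iW_i\Big\|_s\le\|W\|_s\tag{11}
$$
for $1\le s\le2$, and the range $-1<s<1$ is left open there.

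The argument given in [10, Prop. 14] for uniform variables now applies. In (6) we have $E\Theta^2=1$, so $\|\Theta\|_s\le1$ for $s\le2$. Thus (11) holds for all $-1<s\le2$, with equality for a single summand. The best constant in the opposite direction is not determined by this argument.

### C. On the Application of Theorem 1

Condition (2) involves the posterior at $\hat\lambda$. It characterizes the retained set but is not a screening test that can be run before estimation. It also concerns ARD itself: for $p=1$, the MAP estimate of a retained weight may still be zero.

## V. Conclusion

We determined how ARD treats repeated features for every convex bridge regularizer and every design. For $1\le p<2$, an exact residual condition describes the retained groups, and in the scalar model these are the columns in a convex cone up to sign. For $p\ge2$, weak stability of the prior makes the maximal marginal likelihood invariant under repetition. Two questions remain open here: whether (2) holds for $p<1$, and whether Theorem 2(a) extends to the radial densities $e^{-\|w\|_2^p}$ in higher dimensions.

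## Appendix

### A. Proof of Proposition 1

After replacing $\Phi_g$ by $\lambda_g^{-1/p}\Phi_g$, we may assume $\lambda_g=1$. Let $f$ be the density of $W_g$. Let $L(w)$ be the likelihood of $w_g=w$ with all other groups integrated out. The function $L$ and its derivatives are bounded, and the left side of (3) equals $\int f\,\Delta L\,dw$.

If $p=m_g=1$, then $f(w)=e^{-|w|}/2$. Two integrations by parts give
$$
\int fL''\,dw=\int fL\,dw-L(0)=F(1)-F(\infty).
$$

Now let $p+m_g>2$, which is equivalent to $\nu>\beta$. Since also $\beta\le1$, we have $J'<0$ and $J(\infty)=0$. Put $u=\|w\|_2^p$. Away from the origin,
$$
\Delta f=p^2u^{-\beta}(u-\nu+\beta)f .
$$
In Green's identity, the boundary terms on the sphere $\|w\|_2=\epsilon$ are $O(\epsilon^{m_g})+O(\epsilon^{p+m_g-2})$. They vanish as $\epsilon\to0$, so
$$
\int f\,\Delta L\,dw=p^2\int u^{-\beta}(u-\nu+\beta)\,fL\,dw.\tag{12}
$$
On the other hand, $F(t)=t^\nu\int e^{-(t-1)u}fL\,dw$ and $J(t)=t^{1-\nu}(t-1)^{\beta-1}$. With $s=t-1$, this gives
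$$
-J(t)F'(t)=s^{\beta-1}\int(u-\nu+su)\,e^{-su}fL\,dw.\tag{13}
$$
The assumption $F'(1)=0$ reads $\int(u-\nu)fL\,dw=0$. If $\beta=0$, then (12) vanishes, as claimed.

If $\beta>0$, we use
$$
\int_0^\infty s^{\beta-1}(u-\nu+su)e^{-su}\,ds=\Gamma(\beta)\,u^{-\beta}(u-\nu+\beta).
$$
If $-1<\beta<0$, the assumption allows us to subtract $u-\nu$ from $(u-\nu+su)e^{-su}$ in (13). The $s$-integral then has the same value, because
$$
\int_0^\infty s^{\beta-1}(e^{-su}-1)\,ds=\Gamma(\beta)u^{-\beta}.
$$

In both cases the $s$-integral of the absolute value is at most $Cu^{-\beta}(1+u)$. Under $f$, the variable $u$ has a gamma law of shape $\nu>\beta$, so Fubini's theorem applies. Comparison with (12) yields
$$
\int f\,\Delta L\,dw=-\frac{p^2}{\Gamma(\beta)}\int_1^\infty J(t)F'(t)\,dt .
$$

Finally, integrate by parts. The boundary term $J(t)(F(1)-F(t))$ vanishes at infinity. It is $O((t-1)^{\beta+1})$ as $t\to1$, so it vanishes there too. This proves (3). ∎

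### B. Proof of Proposition 2

Up to a constant, the density of $X=V+bT$ is
$$
q(x)=\int(1-|t|^p-|x-bt|^p)_+^{-1/p}\,dt .
$$
It is even, and by Hölder's inequality it vanishes for $x\ge\bar x$. By Lemma 1(i), we can choose $x^*\in(0,1)$ with $\tau(x^*,b)=\tau_0$.

**Continuity.** Let $M(s)=|s|^p+|1-bs|^p$. This function is strictly convex and $C^2$, with minimum $\bar x^{-p}$. Let $B(h)$ be the length of $\{M\le h\}$, and let $\psi:[0,\infty)\to[\bar x^{-p},\infty)$ be the inverse function of $B^p$. Then $\psi'$ is positive and continuous on $(0,\infty)$.

For $0<x<\bar x$, put $\ell=B(x^{-p})$. Substituting $t=xs$ and then integrating over the level sets of $M$, we get
$$
\begin{aligned}
q(x)&=\int(x^{-p}-M(s))_+^{-1/p}\,ds
=\int_0^\ell\big(\psi(\ell^p)-\psi(z^p)\big)^{-1/p}dz\\
&=\int_0^1\Big(\int_{\sigma^p}^1\psi'(\ell^pu)\,du\Big)^{-1/p}d\sigma .
\end{aligned}\tag{14}
$$
Locally uniformly in $\ell>0$, the inner integral is at least a positive constant times $\min(1/2,\,1-\sigma^p)$. By dominated convergence, $q$ is continuous on $(0,\bar x)$.

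**The range $x^*\le x<\bar x$.** Let $s_-<s_+$ be the solutions of $M(s)=h$. Then
$$
B'=\sum_\pm\frac1{|M'(s_\pm)|},\qquad B''=-\sum_\pm\frac{M''(s_\pm)}{|M'(s_\pm)|^3}.
$$
The inequality $(B^p)''\ge0$ means $-BB''\le(p-1)B'^2$. At $h=x^{-p}$, this is exactly (7) for the chord $(x,b)$, because (7) is invariant under rescaling $N$ and its argument.

For $x\ge x^*$, Lemma 1(i) gives $\tau(x,b)\le\tau_0$. By Lemma 1(ii), $B^p$ is convex on $[\bar x^{-p},(x^*)^{-p}]$. Hence $\psi'$ is nonincreasing on the corresponding interval, whose left endpoint is $0$. By (14), $q$ is nondecreasing in $\ell$, and so it is nonincreasing in $x$.

**The range $0<x\le x^*$.** We use the representation (9) and condition on $c=b|S|\in(0,b]$. Then
$$
X=V\pm c\,(1-|V|^p)^{1/p}
$$
with a fair sign independent of $V$. As a function of $V$, the right side is concave for the plus sign and convex for the minus sign. In both cases it equals $-1$ at $V=-1$ and $1$ at $V=1$.

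For $0<x<1$, the event $X\le x$ is therefore $V\le v_1$ for the plus sign and $V\le v_2$ for the minus sign, where $v_1,v_2$ belong to the chord $(x,c)$. Thus
$$
\Pr(X\le x\mid c)=\frac12+\frac{v_1+v_2}{4}.
$$
Differentiating the endpoint equations $|t_i|^p+|v_i|^p=1$ twice in $x$ gives
$$
t_1''=-(p-1)\frac{|v_1t_1|^{p-2}}{P^3},\qquad t_2''=-(p-1)\frac{|v_2t_2|^{p-2}}{Q^3}.
$$
For $x\le x^*$ and $c\le b$, Lemma 1(i) gives $\tau(x,c)\ge\tau_0$. By (8),
$$
(v_1+v_2)''=c\,(t_2''-t_1'')\le0.
$$
Averaging over $c$ shows that the distribution function of $X$ is concave on $(0,x^*]$. Hence $q$ is nonincreasing there. Continuity at $x^*$ joins the two ranges. ∎

### C. Proof of Lemma 1

Write $\eta=p-2>0$ and $\rho=P/Q$.

**Parametrization.** Since $N(-t)>N(t)$ for $t>0$, we have $|t_2|<t_1$. Both endpoints lie on the unit circle of $\ell_p$ and $v_1<v_2$, so $|v_1|<v_2$. Thus $\tau$ and $\mu:=v_1/v_2$ lie in $(-1,1)$. The definitions give
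$$
A=t_1(1+\tau),\qquad cA=v_2(1-\mu),\qquad xA=v_2t_1(1+\mu\tau),\tag{15}
$$
and the endpoint equations give
$$
D:=t_1^p(1-|\tau|^p)=v_2^p(1-|\mu|^p),\qquad v_2^p=\frac{1-|\tau|^p}{1-|\mu\tau|^p}.
$$

On $(-1,1)$ define
$$
\gamma(z)=\frac{(1+z)^p}{1-|z|^p},\qquad a(z)=\frac{1+z}{1-|z|^p},\qquad \omega(z)=\frac{z(1-|z|^\eta)}{1-|z|^p}.
$$
All three functions are strictly increasing:

- For $\gamma$, we have $\gamma'/\gamma=p(1+z|z|^\eta)/\{(1+z)(1-|z|^p)\}>0$.
- For $a$, the claim is clear on $[0,1)$. On $(-1,0]$ it follows because $(1-s^p)/(1-s)$ increases on $[0,1)$.
- The function $\omega$ is odd, and $\omega(e^{-2s})=\sinh(\eta s)/\sinh(ps)$ decreases in $s>0$ because $s\coth s$ increases. This also shows $|\omega|\le\eta/p$.

From (15),
$$
c^p=\frac{\gamma(-\mu)}{\gamma(\tau)},\qquad x^p=\frac{\gamma(\mu\tau)}{\gamma(\tau)}.\tag{16}
$$
Since $P=t_1^{p-1}-cv_1|v_1|^\eta$ and $Q=t_2|t_2|^\eta+cv_2^{p-1}$, we also have
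$$
AQ=D\big(\tau|\tau|^\eta a(\tau)+a(-\mu)\big),\qquad A(P-Q)=D\big(\omega(\tau)+\omega(\mu)\big).\tag{17}
$$
As $c\le1$, equations (16) and (17) imply
$$
\mu\ge-\tau,\qquad \rho\ge1.\tag{18}
$$

**Proof of (i).** We have $t_2>0$ exactly when $x<1$. The endpoints depend continuously on $(x,c)$. They satisfy $t_1=t_2$ at $x=0$ and $t_2=0<t_1$ at $x=1$. It remains to prove monotonicity.

For fixed $\mu$, the ratio $\gamma(\mu\tau)/\gamma(\tau)$ strictly decreases in $\tau\in(0,1)$. Indeed,
$$
\frac{z\gamma'(z)}{p\,\gamma(z)}=\frac z{1+z}+\frac{|z|^p}{1-|z|^p}
$$
is smaller at $z=\mu\tau$ than at $z=\tau$.

Suppose that two chords satisfy $x\le\tilde x<1$ and $c\le\tilde c$, but $\tau<\tilde\tau$. The first equation in (16) gives $\mu>\tilde\mu$. The second then gives
$$
x^p>\frac{\gamma(\tilde\mu\tau)}{\gamma(\tau)}>\frac{\gamma(\tilde\mu\tilde\tau)}{\gamma(\tilde\tau)}=\tilde x^p,
$$
a contradiction.

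**Proof of (ii).** We consider (A) $\mu\ge0$ and (B) $\mu<0$ separately.

(A) On $(-1,1)$ put
$$
\begin{aligned}
U(z)&=p-1+pz+|z|^p,\\
L(z)&=1+pz|z|^\eta+(p-1)|z|^p,\\
\chi(z)&=1-|z|^\eta(p-1+\eta z).
\end{aligned}
$$
We have $\chi\ge0$ on $(-1,0]$ by the weighted AM–GM inequality, and on $[0,\tau_0]$ by the definition of $\tau_0$. Expanding, and applying AM–GM in the first three lines, we obtain
$$
\begin{aligned}
2U-p(1+z)^2&=\eta+2|z|^p-pz^2\ge0,\\
2L-p|z|^\eta(1+z)^2&=2+\eta|z|^p-p|z|^\eta\ge0,\\
U-(p-1)(1+z)^2&=|z|\big(\eta+|z|^{p-1}-(p-1)|z|\big)\ge0&&(z\le0),\\
L-(p-1)|z|^\eta(1+z)^2&=\chi(z)\ge0&&(z\le\tau_0).
\end{aligned}\tag{19}
$$

Next, $U-L=(1-|z|^p)(\eta+p\,\omega(z))$ lies in $[0,2\eta]$. For $z\ge0$ we have $L\ge1$. For $z<0$ we have $L>0$ and $(p-1)L-U=p|z|\chi(z)\ge0$. Consequently,
$$
0<L\le U\le(2p-3)L\quad\text{on }(-1,1).\tag{20}
$$

By (15) and the two expressions for $D$,
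$$
\begin{aligned}
pAP&=t_1^pU(\tau)+v_2^pL(-\mu),\\
pAQ&=t_1^pL(\tau)+v_2^pU(-\mu),\\
A^2N''(t_1)&=(p-1)\big(t_1^p(1+\tau)^2+v_2^p|\mu|^\eta(1-\mu)^2\big),\\
A^2N''(-t_2)&=(p-1)\big(t_1^p|\tau|^\eta(1+\tau)^2+v_2^p(1-\mu)^2\big).
\end{aligned}
$$
The first two lines of (19) give $AN''(t_1)\le2(p-1)P$. Since $-\mu\le0$ and $\tau\le\tau_0$, the last two give $AN''(-t_2)\le pQ$. By (18) and (20), $1\le\rho\le2p-3$.

After division by $PQ^3$, inequality (7) therefore follows from
$$
2(p-1)+p\rho^2\le(p-1)(1+\rho)^2,
$$
that is, from $\rho^2-(p-1)(2\rho-1)\le0$. This convex quadratic equals $-\eta$ at both $\rho=1$ and $\rho=2p-3$, which proves (7).

(B) By (18), $\tau>0$. Lagrange's identity gives
$$
N''=(p-1)\big(N'^2+x^2|vt|^\eta\big)
$$
at either endpoint $(v,t)$ of the chord. Hence (7) is equivalent to
$$
x^2A\,(v_2t_1)^\eta\big(|\mu|^\eta Q^3+\tau^\eta P^3\big)\le PQ(P+Q)\,(P+Q-APQ).\tag{21}
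$$
We have $t_1P=1-xv_1|v_1|^\eta$ and $t_2Q=1-xv_2^{p-1}$. Using (15) in the last step, we get
$$
\begin{aligned}
P+Q-APQ&=x(v_2t_1)^{p-1}\big(1-|\mu\tau|^{p-1}\big)\\
&\ge x(v_2t_1)^{p-1}(1-|\mu\tau|)=x^2A\,(v_2t_1)^\eta .
\end{aligned}
$$
It thus suffices to show $|\mu|^\eta Q^3+\tau^\eta P^3\le PQ^2+P^2Q$.

The first term on the left is at most $PQ^2$ by (18). For the second, use $\omega(\mu)\le0$ and $a(-\mu)\ge1$ in (17):
$$
\rho-1\le\frac{\omega(\tau)}{\tau^{p-1}a(\tau)+1}=\frac{\tau(1-\tau^\eta)}{1+\tau^{p-1}}\le\tau^{-\eta}-1 .
$$
So $\tau^\eta P^3\le P^2Q$, and (21) follows.

**Proof of (iii).** Inequality (8) reads $|\mu|^\eta\le\tau^\eta\rho^3$. By (18), it holds if $|\mu|\le\tau$, and the only other possibility is $\mu>\tau$. In that case put $\xi=\tau^{-\eta/3}>1$. It suffices to show $\rho\ge\xi$.

By (17) and the monotonicity of $\omega$ and $a$,
$$
\rho-1\ge\frac{2\omega(\tau)}{\tau^{p-1}a(\tau)+a(-\tau)}=\frac{2(\xi^3-1)}{1+\tau+\xi^3(1/\tau-1)}.\tag{22}
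$$
The assumption $\tau\ge\tau_0$ means $\xi^3-1\le\eta(1+\tau)$. Put $\theta=\log(1/\tau)$. Since $\log z\le(z-1)/\sqrt z$ for $z\ge1$,
$$
\theta=\frac{\log\xi^3}{\eta}\le(1+\tau)\frac{\log\xi^3}{\xi^3-1}\le(1+\tau)\,\xi^{-3/2}\le2 .
$$
On $[0,2]$ we have $\sinh\theta\le2\theta$, by convexity and $\sinh2<4$. Therefore
$$
\xi^3\Big(\frac1\tau-1\Big)=\frac{2\xi^3\sinh\theta}{1+\tau}\le4\xi^{3/2}\le2\xi+2\xi^2 .
$$
The last denominator in (22) is thus at most $2(1+\xi+\xi^2)$. This gives $\rho-1\ge\xi-1$ and completes the proof. ∎
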